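# How Much Can Machine Learning Help Across Many Studies? Minimax Bounds for the $R$-Learner Estimand with Known Covariate Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-study estimators of heterogeneous treatment effects commonly fit each study's nuisance functions by machine learning (ML) and then pool. Pooling averages out noise, but need not remove the bias left by these fits. We ask what accuracy any method can reach for the $R$-learner estimand on a fixed basis, from $n$ participants in $K$ studies of size at most $m$. We assume bounded outcomes, positivity and known covariate distributions. The centered nuisance functions vary freely across studies, within arbitrary classes closed under shrinkage and sign change, and the outcome class contains the propensity class multiplied by the basis. For bounded $m$, the minimax risk has order $n^{-1/2}+\rho$, where $\rho$ is the value of a convex program over pairwise kernels. This rate is attained without fitting any nuisance function, and it is the same for a class and its convex hull. For general $m$, no method improves on $\rho$ by more than a factor $m$, or $\sqrt m$ for convex classes, up to logarithms. Both factors are attained up to logarithms. For equal-sized studies with covariate densities bounded above and below, we find the rate for all $K$ and $m$, up to logarithms, over $\ell_1$-bounded tree ensembles and shallow ReLU networks. With networks on $p>3$ covariates, nearly root-$n$ accuracy ends at about $m^{3/p}$ studies, even if the effect is a single constant. Learning within studies stops improving the rate at about $m^{p/3}$ studies.

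## 1. Introduction

Evidence on how a treatment effect varies with patient characteristics increasingly comes from networks of hospitals, registries and trials. Sites assign treatment in different ways and treat different patients, so confounding has to be removed site by site. The hope is that flexible ML can do this, after which the combined sample determines precision. However, each nuisance fit sees only one study. Its bias may persist as studies are added, while the standard error keeps falling.

Shyr et al. (2023) proposed a multi-study version of the $R$-learner (Robinson, 1988; Nie and Wager, 2021) that allows nuisance functions and effects to differ between studies. Their analysis treats the number of studies as fixed and assumes nuisance errors of smaller order than $n^{-1/4}$. Work on distributed inference gives sufficient limits on the number of sites (Zhao et al., 2016; Battey et al., 2018), and Zeng et al. (2024) give minimax bounds for many discrete strata. For a single study, minimax rates are known over Hölder classes under conditions on the design (Robins et al., 2008, 2009; Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026). Structure-agnostic theory gives the worst case compatible with stated learner errors (Balakrishnan et al., 2023; Gu et al., 2026; Hu and Simchi-Levi, 2026). These results do not determine what many studies can achieve over a given ML class.

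Two lines of work are closest to ours. In a single Gaussian sequence, quadratic estimators of quadratic functionals are rate optimal on ellipsoid-like sets (Donoho and Nussbaum, 1990), but can be beaten on sparse sets (Cai and Low, 2005). For averages over many independent parameters, Polyanskiy and Wu (2019) show that the risk is governed by a $\chi^2$ modulus over mixing distributions. Here that modulus would involve the joint law of an entire study. We show that, for studies of bounded size, only one pairwise moment of that law matters. The quadratic estimators then become rate optimal for every class in our model.

The contributions are as follows. All assume bounded outcomes, positivity, known covariate distributions, and the closure conditions on the classes in Assumption 2. 1) For bounded study sizes, we characterize the minimax risk up to constants, with no smoothness, convexity or entropy condition. With a common fixed design and common fixed classes, root-$n$ estimation is possible exactly when the propensity class spans a finite-dimensional space. 2) For all study sizes, we bound the possible improvement over pairwise estimation and show that the bounds are sharp up to logarithms. 3) For equal-sized studies with comparable covariate densities, we obtain the rate for all $K$ and $m$, up to logarithms, over ensembles that satisfy a two-sided approximation condition. Trees and shallow networks satisfy it. 4) For these ensembles, the limit on the number of studies remains the same when all studies share one constant effect.

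The results separate two senses in which a nuisance class can be simple. It can be *easy to learn*, meaning that one study fits its members accurately. It can be *easy to cancel*, meaning that a fixed kernel of small norm reproduces inner products between its members. The class of single ReLU units has few parameters and is easy to learn, yet it is exactly as hard to cancel as the class of all $\ell_1$-bounded shallow networks. With many small studies, the second property sets the rate.

Section 2 describes the model and estimator. Section 3 states the theory, Section 4 works out ML examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methods

### 2.1 Problem Setup

There are $K$ independent studies. Study $k$ contains $n_k\ge3$ independent copies of $(X,A,Y)$, with $X\in\mathbb R^p$, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $n=\sum_k n_k$, $m=\max_k n_k$ and $\pi_k=n_k/n$. Let $F_k$ be the covariate law in study $k$, and let $F=\sum_k\pi_kF_k$. The membership probability is $p(k\mid x)=\pi_k\,(dF_k/dF)(x)$. We use $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for $L_2(F_k)$, and also for $L_2(F_k\otimes F_k)$ when the arguments are kernels.

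Let $e_k(x)$ and $\mu_k(x)$ be the regressions of $A$ and $Y$ on $X$ in study $k$, and put
$$\tau_k(x)=E_k[Y\mid A=1,X=x]-E_k[Y\mid A=0,X=x].$$
Under consistency and within-study unconfoundedness, $\tau_k$ is the conditional treatment effect. The $\tau_k$ are unrestricted and need not agree. Fix basis functions $v=(v_1,\dots,v_d)^\top$.

**Definition 1.** The $R$-learner estimand is $v(x)^\top\beta$, where
$$\beta=\arg\min_b\sum_k\pi_kE_k\big[Y-\mu_k(X)-\{A-e_k(X)\}v(X)^\top b\big]^2 .$$

This is the best approximation of the study-specific effects under the weights $e_k(1-e_k)$. It equals their common value when they agree and lie in the span of $v$.

Definition 1 uses each participant's actual study. Shyr et al. (2023) instead average over studies with weights $p(k\mid x)$, which can leave confounding by study. To see this, take two equal studies without covariates, with $e_1=1/4$, $e_2=3/4$ and $Y\equiv k-1$ in study $k$. Both effects vanish. Their regressors span $\{1,A\}$, so their population loss returns the overall effect $E[Y\mid A=1]-E[Y\mid A=0]=1/2$. We do not use their Proposition 1 or its consequences.

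Put $\tilde A=2A-1$ and $\tilde Y=2Y-1$, with regressions $u_k=2e_k-1$ and $w_k=2\mu_k-1$. Then $\beta=\Gamma^{-1}\psi$, where
$$\Gamma=\sum_k\pi_k\int vv^\top(1-u_k^2)\,dF_k,\qquad \psi=\sum_k\pi_k\int v\,\mathrm{cov}_k(\tilde A,\tilde Y\mid X)\,dF_k .$$
Fix $c_0\in(0,1/2]$.

**Assumption 1 (Design).** The laws $F_k$ are known. Equivalently, $F$ and the membership probabilities are known. Also $v_1\equiv1$, $|v_r|\le1$ for all $r$, and $\int vv^\top dF\succeq c_0I$.

**Assumption 2 (Nuisance classes).** We have $u_k\in\mathcal E_k$ and $w_k\in\mathcal M_k$, for known nonempty classes of functions bounded in absolute value by $1-c_0$ and $1$, respectively. Each class is closed under multiplication by numbers in $[-1,1]$, and $v_r\mathcal E_k\subseteq\mathcal M_k$ for every $r$.

The bound on $\mathcal E_k$ is positivity. Closure under scaling holds for norm-constrained learners with a linear output layer. The inclusion reflects the fact that $\mu_k$ contains the term $e_k\tau_k$. A 1:1 randomized trial has $\mathcal E_k=\{0\}$. The covariate supports of different studies need not overlap.

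**Definition 2.** The minimax risk is $\mathcal R=\inf_{\hat\beta}\sup\,(E\|\hat\beta-\beta\|^2)^{1/2}$. The supremum is over all laws with the given $F_k$ that satisfy Assumption 2. The infimum is over all estimators based on the pooled participant-level data.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $c_0$.

### 2.2 Pairwise Correction of the $R$-Loss

For a kernel $W\in L_2(F_k\otimes F_k)$, let $W$ also denote its integral operator and $W^*$ the adjoint. Define
$$B^W_{kr}(g,h)=\int v_rgh\,dF_k-\langle g,Wh\rangle_k,\qquad \mathrm{bias}_{kr}(W)=\sup_{g\in\mathcal E_k,\ h\in\mathcal M_k}|B^W_{kr}(g,h)| .$$

Each entry of $\psi$ or $\Gamma$ is a weighted sum of terms $\int v_r\,\mathrm{cov}_k(\tilde A,V\mid X)\,dF_k$, with $V=\tilde Y$ or $V=v_{r'}(X)\tilde A$. In both cases the regression $w$ of $V$ on $X$ belongs to $\mathcal M_k$.

Use $\lfloor n_k/2\rfloor$ participants of study $k$ to choose pilot fits $\hat u\in\mathcal E_k$ and $\hat w\in\mathcal M_k$. The choice $\hat u=\hat w=0$ is allowed, and we call it *zero pilots*. On the other $n'\ge2$ participants, form $\hat U_i=\tilde A_i-\hat u(X_i)$, $\hat V_i=V_i-\hat w(X_i)$ and
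$$T_k=\frac1{n'}\sum_i v_r(X_i)\hat U_i\hat V_i-\frac1{n'(n'-1)}\sum_{i\ne i'}\hat U_iW(X_i,X_{i'})\hat V_{i'} .\tag{1}$$
With a projection kernel, this is the second-order statistic of Robins et al. (2008); see also Chernozhukov and Shi (2026). The following calculation is standard.

**Proposition 1.** Under Assumptions 1 and 2, conditionally on the pilot sample, $T_k$ has bias $B^W_{kr}(u_k-\hat u,w-\hat w)$ and variance at most
$$C\,\frac{1+\|W^*(u_k-\hat u)\|_k^2+\|W(w-\hat w)\|_k^2}{n_k}+C\,\frac{\|W\|_k^2}{n_k^2}.$$

### 2.3 The Estimator

Balancing worst-case bias against the last variance term leads to
$$\rho=\max_{r\le d}\ \inf_{W_1,\dots,W_K}\Big\{\sum_k\pi_k\,\mathrm{bias}_{kr}(W_k)+\frac1n\Big(\sum_k\|W_k\|_k^2\Big)^{1/2}\Big\}.\tag{2}$$
For each $r$ this is a convex program that involves no treatment or outcome data. Since $B^W_{kr}$ is bilinear, $\rho$ is unchanged when the classes are replaced by their convex hulls. The estimator has three steps.

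1. Choose kernels, for instance by approximately solving (2).
2. In each study, choose pilots and compute (1) for every entry of $\psi$ and $\Gamma$.
3. Average with weights $\pi_k$ to obtain $\hat\psi$ and $\hat\Gamma$. Let $\hat\beta$ minimize $\|\hat\Gamma b-\hat\psi\|$ over $\|b\|\le\sqrt d/c_0^2$.

The ball in Step 3 contains $\beta$, because $\Gamma\succeq c_0^2I$ and $\|\psi\|\le\sqrt d$.

## 3. Theoretical Analysis

We first compare $\rho$ with the risk of the best possible procedure, for arbitrary classes. We then turn to ensembles of base learners, where we can also determine how the benefit of learning depends on study size.

### 3.1 Assumptions

The conditions below are used only for the ensemble results.

**Assumption 3 (Ensembles).**

(a) All studies have size $m$. For a reference law $F_0$, we have $c_0\le dF_k/dF_0\le1/c_0$ for every $k$.

(b) There is a dictionary $\mathcal D$ of functions bounded by $1/2$. Every $\mathcal E_k$ equals its symmetric convex hull $\mathcal E$. Every $\mathcal M_k$ equals the symmetric convex hull of $\{v_rg:r\le d,\ g\in\mathcal D\}$.

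(c) The dictionary contains an $n^{-1}$-net in $L_2(F_0)$ with at most $n^{1/c_0}$ elements.

**Definition 3.** Norms and inner products in this definition refer to $F_0$. The dictionary is *$(J,\eta)$-approximable* if all its members lie within distance $\eta$ of one linear space of dimension at most $J$. For $J\ge1$ and $\eta>0$, it is *$(J,\eta)$-spread* if there is a random $g\in\mathcal E$ such that, with $g'$ an independent copy,
$$\|g\|\le\eta,\qquad E\|g\|^2\ge c_0\eta^2,\qquad E\langle g,g'\rangle^2\le\eta^4/J .$$
It is *evenly* spread if, in addition, $E\,g(x)^2$ does not depend on $x$.

For example, $J$ orthogonal members of $\mathcal E$ with norm $\eta$ make the dictionary $(J,\eta)$-spread.

### 3.2 Results

The lower bounds rest on the following lemma. Its constraint involves only second moments of the random functions. Their higher moments, which a general estimator could exploit, are arbitrary.

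**Lemma 1.** Suppose Assumptions 1 and 2 hold. Fix $r\le d$ and integers $L\ge1$ and $N\ge4$. Suppose that $L=1$ or that all classes are convex. For each $k$, let $(g_k,h_k)$ be a random pair of functions with
$$32Lg_k\in\mathcal E_k,\qquad 32Lh_k\in\mathcal M_k,\qquad \|g_k\|_k,\ \|h_k\|_k\le\frac1{32\sqrt m}.$$
Put $\kappa=L/(2N^2)$, $z_k=E\int v_rg_kh_k\,dF_k$ and $\Sigma_k(x,x')=E\,g_k(x)h_k(x')$. If $\kappa^2\sum_kn_k^2\|\Sigma_k\|_k^2\le1$, then
$$\kappa\sum_k\pi_kz_k\le C\mathcal R+CKL\,2^{-N}\,\mathbf 1\{N<m+2\}.$$

**Theorem 1 (Arbitrary classes).** Suppose Assumptions 1 and 2 hold, and let $\lambda=\min(m,\log n)$. Then
$$c\Big(n^{-1/2}+\frac{\rho}{m\lambda^2}\Big)\le\mathcal R\le C\big(n^{-1/2}+\rho\big).$$
If all classes are convex, $m\lambda^2$ can be replaced by $\sqrt m\,\lambda^2$. In particular, for bounded $m$ and with no convexity assumption,
$$\mathcal R\asymp n^{-1/2}+\rho,$$
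and the estimator with zero pilots attains this rate. The constants in this last statement depend only on $d$, $c_0$ and $m$.

Thus, when studies have bounded size, neither nonlinear fitting, higher-order statistics nor comparisons between studies can improve the rate. Knowing that each nuisance function is a single base learner gives the same rate as knowing only that it is an average of base learners.

**Corollary 1.** Under Assumptions 1 and 2, let all studies have the same fixed size, the same fixed covariate law $F$, and the same fixed classes $\mathcal E$ and $\mathcal M$. As $K\to\infty$:

(a) $\mathcal R\to0$ if and only if $\mathcal E$ is totally bounded in $L_2(F)$.

(b) $\mathcal R=O(n^{-1/2})$ if and only if $\mathcal E$ spans a finite-dimensional subspace of $L_2(F)$.

**Theorem 2 (Ensembles).** Suppose Assumptions 1–3 hold.

(a) If $\mathcal D$ is $(J,\eta)$-approximable, then
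$$\mathcal R\le C\Big\{n^{-1/2}+\min\Big(\eta^2,\ \eta\sqrt{\frac{\log n}m}\Big)+\sqrt{\frac J{nm}}\Big\}.$$
Zero pilots attain this bound with the minimum replaced by $\eta^2$. Also $\rho\le C\{\eta^2+\sqrt{J/(nm)}\}$.

(b) If $\mathcal D$ is $(J,\eta)$-spread, then $\mathcal R\ge c\Delta$, where
$$\Delta=\min\Big\{\frac{\min(\eta^2,\ \eta/\sqrt m)}{\log^2n},\ \sqrt{\frac J{nm}}\Big\}.$$
Also $\rho\ge c\min\{\eta^2,\sqrt{J/(nm)}\}$.

(c) Let $\mathcal R_0$ be the minimax risk in the submodel where every $\tau_k(x)$ equals one unknown constant. If $\mathcal D$ is evenly $(J,\eta)$-spread, then
$$\mathcal R_0\ge c\,n^{-1/2}(1+\sqrt n\,\Delta)^{1/3}.$$

**Corollary 2.** Suppose Assumptions 1–3 hold. Fix $\nu,c_1,C_1>0$. Suppose that, for every integer $J\ge1$, the dictionary is $(J,\,C_1J^{-\nu}\log^{C_1}(2J))$-approximable and evenly $(J,\,c_1J^{-\nu})$-spread. Then, up to constants and powers of $\log n$ that may depend on $\nu$, $c_1$ and $C_1$,
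$$\mathcal R\asymp n^{-1/2}+\min\big\{m^{-1/2}n^{-\nu/(2\nu+1)},\ (nm)^{-2\nu/(4\nu+1)}\big\}.\tag{3}$$
Zero pilots attain (3) when $K\ge m^{1/(2\nu)}$. If $K\asymp m^a$ and $m\to\infty$, then $\mathcal R$ has order $n^{-1/2}$ up to logarithms if and only if $a\le\max(2\nu,\,4\nu-1)$. The same criterion holds for $\mathcal R_0$.

In the submodel defining $\mathcal R_0$, all weighted averages of the effects coincide, including the target $\sum_kp(k\mid x)\tau_k(x)$ of Shyr et al. (2023). The limit on the number of studies therefore arises from heterogeneous confounding alone.

## 4. Machine Learning Examples

In Sections 4.1 and 4.2, $F_0$ is uniform on $[0,1]^p$, the dimension $p\ge2$ is fixed, and constants may depend on $p$. Discretizing the parameters of the base learner verifies Assumption 3(c).

### 4.1 Shallow Networks

Let
$$\mathcal D=\{c_p(\theta^\top x-\theta_0)_+:\ \|\theta\|=1,\ |\theta_0|\le2p+2\},$$
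with $c_p$ small enough that its members are bounded by $1/2$. The linear approximation exponent of this class is known (Siegel and Xu, 2024; see also Barron, 1993). We verify both conditions directly.

*Approximation.* Use functions that are affine on each cube of a grid with mesh $\delta$. This space has dimension $O(\delta^{-p})$. A ReLU unit is reproduced exactly outside a slab of volume $O(\delta)$, and with error $O(\delta)$ inside it. The $L_2$ error is $O(\delta^{3/2})$.

*Spread.* Let $\varphi(t)=\sum_{i=0}^{p+2}(-1)^i\binom{p+2}{i}(t-i)_+$. This is the $p$th difference of a hat function. It is nonzero, supported on $[0,p+2]$, and orthogonal to polynomials of degree below $p$. Draw $\theta$ uniformly on the sphere and, independently, $\theta_0$ uniformly on $[-\sqrt p-p-2,\sqrt p]$. For $\delta\le1$, the function
$$g(x)=c_p2^{-p-2}\,\delta\,\varphi\{(\theta^\top x-\theta_0)/\delta\}$$
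belongs to $\mathcal E$ and satisfies $\|g\|^2\le C\delta^3$. Integrating over $\theta_0$ gives
$$E\,g(x)g(x')=c\,\delta^3\,\Phi\{(x-x')/\delta\},\qquad \Phi(z)=E\,\Lambda(\theta^\top z),\qquad \Lambda(t)=\int\varphi(s)\varphi(s+t)\,ds .$$
The function $\Lambda$ has compact support and is orthogonal to polynomials of degree below $p$. The density of one coordinate of $\theta$ is smooth near zero. Taylor expansion of that density gives $\Phi(z)=O(\|z\|^{-p-1})$, so $\Phi\in L_2(\mathbb R^p)$. Hence $E\langle g,g'\rangle^2\le C\delta^{6+p}$, and $E\,g(x)^2$ is a constant of order $\delta^3$.

Corollary 2 applies with $\nu=3/(2p)$. For $p>3$ there are three regimes.

| Number of studies | Minimax risk, up to logarithms |
|---|---|
| $K\le m^{3/p}$ | $n^{-1/2}$ |
| $m^{3/p}\le K\le m^{p/3}$ | $m^{-1/2}n^{-3/(2p+6)}$ |
| $K\ge m^{p/3}$ | $(nm)^{-3/(p+6)}$ |

Theorem 2 also gives $\rho\asymp(nm)^{-3/(p+6)}$. Now restrict the classes to multiples of a single unit, multiplied by a basis function in the case of $\mathcal M_k$. This leaves $\rho$ unchanged. For bounded $m$, Theorem 1 gives $\mathcal R\asymp K^{-3/(p+6)}$, with no logarithmic loss. A model with only $O(p)$ nuisance parameters per study thus suffers the curse of dimensionality.

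### 4.2 Tree Ensembles

Let $\mathcal D$ consist of the indicators of axis-parallel boxes, multiplied by $1/2$. Its hull contains every tree ensemble whose absolute leaf values sum to at most $1/2$.

An interval indicator has squared norm $O(2^{-j})$ at Haar level $j$. A box therefore has squared norm $O(2^{-j_1-\dots-j_p})$ at tensor level $(j_1,\dots,j_p)$. Keeping the levels with $j_1+\dots+j_p\le q$ uses $O(2^qq^{p-1})$ dimensions and leaves squared error $O(2^{-q}q^{p-1})$.

For spread, divide the first coordinate into $J$ equal intervals and choose one uniformly. Let $g$ equal $1/4$ on its left half, $-1/4$ on its right half, and zero elsewhere. These $J$ functions are orthogonal, and $E\,g(x)^2=1/(16J)$.

Thus $\nu=1/2$, and $\mathcal R\asymp n^{-1/2}+(nm)^{-1/3}$ up to logarithms. Nearly root-$n$ accuracy lasts until $K\approx m$. By Theorem 2(a), zero pilots attain the rate for every $K$.

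### 4.3 Sharpness of Theorem 1

Take $d=1$ and equal study sizes.

*The factors $\sqrt m$ and $m$ are attained up to logarithms.* Let $X$ be uniform on $\{-1,1\}^{nm}$ in every study, and let $\mathcal D=\{x_j/2\}$. This dictionary is $(0,1/2)$-approximable and $(nm,1/2)$-spread. For its convex hull, Theorem 2 gives $\rho\ge c$ and $\mathcal R\le C\sqrt{(\log n)/m}$.

The nonconvex class $\{sx_j/2:|s|\le1,\ j\le nm\}$ has the same $\rho$. Fit each pilot by keeping the coordinate whose empirical inner product with the response is largest in absolute value, and clip its coefficient to $[-1/2,1/2]$. If all these inner products are accurate to within $\epsilon$, the fit has error at most $3\epsilon$. Hoeffding's inequality gives $E\epsilon^4\le C\{(\log n)/m\}^2$. Proposition 1 with $W=0$ then yields $\mathcal R\le C(\log n)/m$ for $K\ge m$.

*Projection kernels do not suffice in (2).* Fix $m$ and let $J=\lceil\sqrt K\rceil$. Let $X=(X',X'')$ be uniform on $\{1,\dots,J\}\times\{-1,1\}^K$. By Hoeffding's inequality, there are sign-valued functions $f_1,\dots,f_K$ of $X'$ with $|\langle f_i,f_j\rangle|\le3\sqrt{(\log K)/J}$ for $i\ne j$. Let both classes be the symmetric convex hull of the functions $g_i=\{f_i(X')+X''_i\}/4$.

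If $W$ is *twice* the projection onto functions of $X'$, then $B^W(g_i,g_j)=(\mathbf 1\{i=j\}-\langle f_i,f_j\rangle)/16$. Hence $\rho\le CK^{-1/4}\sqrt{\log K}$. The Gram matrix of the $g_i$ dominates $I/16$, so an orthogonal projection of rank $J'$ has bias at least $(1-J'/K)/16$ and norm $\sqrt{J'}$. Restricted to projections, the program (2) stays bounded away from zero.

## 5. Discussion

In this model, the value of ML depends on the number of studies relative to their size. Learning within studies can reduce the error polynomially in $m$, as in the middle regime for networks. Once study sizes are bounded, it cannot change the rate for any admissible class. Our estimators require only $d+d^2$ numbers from each study, so the rates we have determined do not require centralized participant-level data.

Several limitations remain. The upper bounds use known covariate laws. The lower bounds continue to hold when those laws are unknown, but need not be attainable. We impose no relation between the nuisance functions of different studies, and shared unknown structure could allow faster rates. For growing $m$ and general classes, Theorem 1 leaves a gap, which Section 4.3 shows cannot be closed in terms of $\rho$ alone. For a common constant effect, we have located the end of the root-$n$ regime but have not determined the rate beyond it. Finally, our upper bounds concern Definition 1, which generally differs from $\sum_kp(k\mid x)\tau_k(x)$ when effects vary between studies.

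## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

Battey, H., Fan, J., Liu, H., Lu, J., and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics* 46, 1352–1382.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Annals of Statistics* 33, 2930–2956.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35, 2313–2351.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity* 6, 290–323.

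Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108, 299–319.

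Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* 56, 931–954.

Shyr, C., Ren, B., Patil, P., and Parmigiani, G. (2023). Multi-study $R$-learner for estimating heterogeneous treatment effects across studies using statistical machine learning. arXiv:2306.01086.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 24, 481–537.

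Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhao, T., Cheng, G., and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *Annals of Statistics* 44, 1400–1437.

## Appendix

Random functions are taken to be jointly measurable. Approximate minimizations are carried out over countable dense subsets, so the pilots are measurable.

We use two elementary facts throughout. First, the definition of $\hat\beta$ in Step 3 and the bound $\Gamma\succeq c_0^2I$ give
$$\|\hat\beta-\beta\|\le C(\|\hat\psi-\psi\|+\|\hat\Gamma-\Gamma\|).\tag{A1}$$
Second,
$$\mathcal R\ge\mathcal R_0\ge cn^{-1/2}.\tag{A2}$$
For (A2), give $(\tilde A,\tilde Y)\in\{-1,1\}^2$ the mass function $(1+\tau\tilde A\tilde Y)/4$, independently of $X$. Then $u_k=w_k=0$ and the effect is the constant $\tau$. The data laws at $\tau=0$ and $\tau=1/(2\sqrt n)$ have Kullback–Leibler divergence at most $1/4$, and Le Cam's two-point bound applies.

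### Proof (Proposition 1)

Condition on the pilot sample. We have
$$E[\hat U\hat V\mid X]=\mathrm{cov}_k(\tilde A,V\mid X)+(u_k-\hat u)(w-\hat w),$$
and each pair term in (1) has mean $\langle u_k-\hat u,W(w-\hat w)\rangle_k$. This gives the bias.

The conditional means of a pair term given one of its participants are $\hat U_i\{W(w-\hat w)\}(X_i)$ and $\hat V_{i'}\{W^*(u_k-\hat u)\}(X_{i'})$. The residuals are bounded by 2, so a pair term has second moment at most $16\|W\|_k^2$. Hoeffding's decomposition gives the variance bound. $\square$

### Proof (Lemma 1)

We differentiate the bias of an arbitrary estimator along a path of priors. Moment matching, in the spirit of Lepski et al. (1999), removes all but the pairwise term of the derivative.

**Step 1: a submodel.** Let $\vartheta=(u_k,w_k)_{k\le K}$ satisfy $32u_k\in\mathcal E_k$ and $32w_k\in\mathcal M_k$. In study $k$, give $(\tilde A,\tilde Y)\in\{-1,1\}^2$ the conditional mass function $\ell/4$, where
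$$\ell=1+\tilde Au_k(X)+\tilde Yw_k(X)\ge1/2 .$$
The regressions are $u_k$ and $w_k$, and $E[\tilde A\tilde Y\mid X]=0$. These laws belong to the model, and $\psi_r=-\sum_k\pi_k\int v_ru_kw_k\,dF_k$.

Let $\hat\beta$ be any estimator with worst-case error at most $2\mathcal R$. After projection onto a ball containing $\beta$, we may assume $\|\hat\beta\|\le C$. Let $\gamma=\gamma(\vartheta)$ be the $r$th column of $\Gamma$, and set
$$G(\vartheta)=\gamma^\top E_\vartheta\hat\beta-\psi_r=\gamma^\top(E_\vartheta\hat\beta-\beta).$$
Then $|G|\le C\mathcal R$.

**Step 2: a measure that extracts derivatives.** Bernstein's inequality for polynomials states that $|P'(0)|\le N\max_{[-1,1]}|P|$ when $P$ has degree at most $N$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$, of total variation at most $N$, with $\int P\,d\sigma=P'(0)$ for all such $P$. Replacing $\sigma$ by its odd part preserves both properties.

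Let $\bar\sigma$ be $|\sigma|$ normalized to mass one. It is symmetric and has no atom at zero. For $t\in[0,1]$, define
$$Q_t=\tfrac12\delta_{(0,0)}+\tfrac12\,\bar\sigma\otimes\bar\sigma+\frac t{2N^2}\,\sigma\otimes\sigma .$$
Since $|\sigma|\le N\bar\sigma$ and $\sigma$ has total mass zero, $Q_t$ is a probability measure. It has symmetric marginals and mass $1/2$ at the origin.

**Step 3: one perturbation.** Replace $(u_k,w_k)$ by $(u_k+sg,\,w_k+s'h)$, where $(g,h)$ is a value of $(g_k,h_k)$ and $|s|,|s'|\le1$. Suppose the result stays in the submodel, and call it $\vartheta(s,s')$. The likelihood ratio is $\prod_i(1+\chi_i)$, taken over study $k$, where
$$\chi_i=s\,\xi_ig(X_i)+s'\zeta_ih(X_i),\qquad \xi_i=\tilde A_i/\ell_i,\qquad \zeta_i=\tilde Y_i/\ell_i .$$
Under $\vartheta$, the variables $\xi_i$ and $\zeta_i$ are bounded by 2 and have mean zero given $X_i$. Hence $mE\chi_i^2\le1/16$.

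Write $\prod_i(1+\chi_i)=\sum_jH_j$, where $H_j$ is the $j$th elementary symmetric polynomial in the $\chi_i$. It is homogeneous of degree $j$ in $(s,s')$, and it vanishes for $j>m$. By independence,
$$EH_j^2=\binom{n_k}j(E\chi_i^2)^j\le16^{-j}.$$

Along this perturbation, $\gamma$ and $\psi_r$ are polynomials of degree at most two. Discarding the $H_j$ with $j>N-2$ therefore turns $G(\vartheta(s,s'))$ into a polynomial of total degree at most $N$, with the same coefficient of $ss'$. The change in $G$ is at most $C\varepsilon_N$, where $\varepsilon_N=2^{-N}\mathbf 1\{N<m+2\}$. Consequently
$$\iint G(\vartheta(s,s'))\,\sigma(ds)\,\sigma(ds')=\partial_s\partial_{s'}G(\vartheta(s,s'))\big|_{s=s'=0}+O(N^2\varepsilon_N).\tag{A3}$$

Averaged over $(g,h)$, the mixed derivative equals $\pi_kz_k+E_\vartheta[\hat\beta^\top S_k]$, where
$$S_k=\gamma\sum_{i\ne i'}\xi_i\,\Sigma_k(X_i,X_{i'})\,\zeta_{i'}-2\pi_k\sum_i\zeta_i\int v(x)v_r(x)u_k(x)\Sigma_k(x,X_i)\,dF_k(x).$$
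The second term comes from differentiating $\gamma$.

Given $\vartheta$, the vector $S_k$ depends only on the data of study $k$ and has mean zero. We may therefore replace $\hat\beta$ by $\hat\beta-\beta$ in $E_\vartheta[\hat\beta^\top S_k]$. Terms of the double sum are orthogonal unless they involve the same unordered pair. Together with the Cauchy–Schwarz inequality for the integral, this gives
$$E_\vartheta\|S_k\|^2\le Cn_k^2\|\Sigma_k\|_k^2.\tag{A4}$$

**Step 4: the path of priors.** For $k\le K$ and $l\le L$, draw $(s_{kl},s'_{kl})$ from $Q_t$ and a copy $(g_{kl},h_{kl})$ of $(g_k,h_k)$, all independently. Put
$$u_k=\sum_ls_{kl}g_{kl},\qquad w_k=\sum_ls'_{kl}h_{kl}.$$
This parameter lies in the submodel for all coefficients in $[-1,1]$, by closure under scaling and, when $L>1$, convexity. Let $E_t$ denote expectation under this prior.

The function $t\mapsto E_tG$ is a polynomial. Its derivative is a sum over $(k,l)$, in which the law of the $(k,l)$ coefficient pair is replaced by $\sigma\otimes\sigma/(2N^2)$. Apply (A3) at the parameter with the $(k,l)$ summand deleted. That parameter has the law of $\vartheta$ conditional on $(s_{kl},s'_{kl})=(0,0)$, an event of probability $1/2$. Define
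$$q_k=\frac2L\,\#\{l:(s_{kl},s'_{kl})=(0,0)\},$$
so that $0\le q_k\le2$ and $E_tq_k=1$. Summing over $(k,l)$ gives
$$\frac d{dt}E_tG=\kappa\sum_k\pi_kz_k+\kappa\,E_tE_\vartheta\Big[(\hat\beta-\beta)^\top\sum_kq_kS_k\Big]+O(KL\varepsilon_N).\tag{A5}$$

Given the prior draws, the $S_k$ are independent and centered. By (A4) and the Cauchy–Schwarz inequality, the middle term has absolute value at most
$$C\mathcal R\,\kappa\Big(\sum_kn_k^2\|\Sigma_k\|_k^2\Big)^{1/2}\le C\mathcal R .$$
Integrating (A5) over $[0,1]$ and using $|G|\le C\mathcal R$ proves the lemma. $\square$

### Proof (Theorem 1)

**Upper bound.** Fix $r$, a response $V$, and kernels $W_k$. In study $k$, let $Z$ be the pilot-sample average of the functions $\tilde A_iW_k(X_i,\cdot)$. Then
$$E\|Z-W_k^*u_k\|_k^2\le C\|W_k\|_k^2/n_k .$$
Choose $\hat u\in\mathcal E_k$ to minimize $\|Z-W_k^*\hat u\|_k$ to within 1. The triangle inequality gives
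$$E\|W_k^*(u_k-\hat u)\|_k^2\le C(1+\|W_k\|_k^2/n_k).$$
Choose $\hat w\in\mathcal M_k$ in the same way, from the average of $V_iW_k(\cdot,X_i)$.

By bilinearity, the conditional bias in Proposition 1 is at most $4\,\mathrm{bias}_{kr}(W_k)$ in absolute value. The expected conditional variance is at most $C(1/n_k+\|W_k\|_k^2/n_k^2)$. The studies are independent, so $\sum_k\pi_kT_k$ has mean squared error at most
$$C\Big[\Big\{\sum_k\pi_k\,\mathrm{bias}_{kr}(W_k)\Big\}^2+\frac1n+\frac1{n^2}\sum_k\|W_k\|_k^2\Big].$$
Optimize over the kernels and apply (A1).

With zero pilots, use $\|W_k^*u_k\|_k\le\|W_k\|_k$ and $\|W_kw\|_k\le\|W_k\|_k$. This multiplies the last term by at most $Cm$, which is a constant when $m$ is bounded.

**Duality.** The separation argument below is of the kind used by Polyanskiy and Wu (2019). Let $r$ attain the maximum in (2), and put $\mathcal H=\bigoplus_kL_2(F_k\otimes F_k)$. Let $\mathcal C\subset\mathbb R\times\mathcal H$ be the convex hull of the points
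$$\Big(\sum_k\pi_k\int v_rg_kh_k\,dF_k,\ \ (\pi_k\,g_k\otimes h_k)_{k\le K}\Big),\qquad g_k\in\mathcal E_k,\ h_k\in\mathcal M_k .$$
Put $z^*=\sup\{z:(z,M)\in\mathcal C,\ \|M\|\le1/n\}$. The open convex set $\{z>z^*,\ \|M\|<1/n\}$ is disjoint from $\mathcal C$. Hence there is a nonzero pair $(\alpha_0,W)$, with $\alpha_0\ge0$, such that
$$\alpha_0z-\langle W,M\rangle\le\alpha_0z^*-\|W\|/n\qquad\text{for all }(z,M)\in\mathcal C .$$
Since $(0,0)\in\mathcal C$, we must have $\alpha_0>0$, and we normalize to $\alpha_0=1$. By sign symmetry of the classes, the supremum of the left side is $\sum_k\pi_k\,\mathrm{bias}_{kr}(W_k)$. Thus $\rho\le z^*$.

It follows that there are random pairs $(g_k,h_k)\in\mathcal E_k\times\mathcal M_k$, each taking finitely many values, with
$$\sum_k\pi_kE\int v_rg_kh_k\,dF_k\ge\rho/2,\qquad \sum_kn_k^2\|E\,g_k\otimes h_k\|_k^2\le1 .$$

**Lower bound.** Apply Lemma 1 to $(\alpha g_k,\alpha h_k)$ with $N=\min\{m+2,\lceil4\log n\rceil\}$, so that $4\le N\le5\lambda$. For general classes, take $L=1$ and $\alpha=1/(32\sqrt m)$. For convex classes, take $L=\lceil\sqrt m\rceil$ and $\alpha=1/(32L)$.

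In both cases the hypotheses hold, because $\kappa\alpha^2\le1$. The remainder is zero or at most $C/n$, and (A2) absorbs it. Therefore $\mathcal R\ge cL\alpha^2\rho/N^2$. Together with (A2), this gives both lower bounds. $\square$

### Proof (Corollary 1)

By convexity, the kernels in (2) may be taken equal, so the penalty is $\|W\|/(m\sqrt K)$. By Theorem 1, it suffices to prove the two statements for $\rho$.

If $\Pi$ is a finite-rank orthogonal projection, the kernel $\Pi(x,x')v_r(x')$ has bias at most $\sup_{g\in\mathcal E}\|g-\Pi g\|$. This proves both sufficiency claims. For necessity, take $r=1$ and recall that $\mathcal E\subseteq\mathcal M$.

(a) If $\mathcal E$ is not totally bounded, it contains a weakly convergent sequence $g_j$ whose terms are at least $\epsilon>0$ apart. The differences $f_j=g_{j+1}-g_j$ converge weakly to zero. Every square-integrable kernel defines a compact operator, so $\langle f_j,Wf_j\rangle\to0$. Therefore
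$$4\,\mathrm{bias}(W)\ge\limsup_jB^W(f_j,f_j)\ge\epsilon^2$$
for every $W$.

(b) If $\rho=O(K^{-1/2})$, there are kernels of bounded norm whose biases tend to zero. A weak limit point $W$ satisfies $\langle g,Wh\rangle=\langle g,h\rangle$ on $\mathcal E$, and hence on its span. If that span contains $J$ orthonormal functions, Bessel's inequality gives $J\le\|W\|^2$. $\square$

### Proof (Theorem 2)

**(a)** Let $\mathcal D'=\{v_rv_{r'}g:r,r'\le d,\ g\in\mathcal D\}$, which contains $\mathcal D$. Multiply the approximating space by all products $v_rv_{r'}$. Let $\Pi$ be the projection in $L_2(F_k)$ onto the span of the result, which has dimension at most $d^2J$. Write $g^\perp=g-\Pi g$. Then $\|g^\perp\|_k\le C\eta$ on $\mathcal D'$ and on its symmetric convex hull.

Take $W(x,x')=\Pi(x,x')v_r(x')$ and $\hat w=0$. This kernel has operator norm at most one and $\|W\|_k^2\le d^2J$. The conditional variance of $T_k$ is thus at most $C(1/m+J/m^2)$. Its conditional bias satisfies
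$$|\langle u_k-\hat u,(v_rw)^\perp\rangle_k|\le\sup_{g\in\mathcal D'}|\langle u_k-\hat u,g^\perp\rangle_k|.\tag{A6}$$
For every $\hat u\in\mathcal E$, this is at most $C\eta^2$, because $u_k-\hat u$ can be replaced by $(u_k-\hat u)^\perp$. This proves the claims about $\rho$ and zero pilots, and settles the case $\eta=0$.

For $\eta>0$, we use a pilot of Dantzig type (Candès and Tao, 2007). By Assumption 3, $\mathcal D'$ contains a $(C/n)$-net $\mathcal N$ in $L_2(F_k)$ with $\log|\mathcal N|\le C\log n$. For $g\in\mathcal N$, clip $g^\perp$ at the levels $\pm\eta\sqrt{m/\log n}$. Let $Z_g$ be the pilot-sample average of $\tilde A$ times the clipped function.

Clipping changes the mean by at most $C\eta\sqrt{(\log n)/m}$. Bernstein's tail inequality and a union bound then give
$$E\max_{g\in\mathcal N}|Z_g-\langle u_k,g^\perp\rangle_k|^2\le C\eta^2(\log n)/m .$$
Choose $\hat u\in\mathcal E$ to minimize $\max_{g\in\mathcal N}|Z_g-\langle\hat u,g^\perp\rangle_k|$ to within $1/n$. By the triangle inequality and the net property, the right side of (A6) has root mean square at most $C\eta\sqrt{(\log n)/m}+C/n$. It also remains at most $C\eta^2$. Averaging over studies and applying (A1) proves (a).

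**(b)** Let $g$ be as in Definition 3. Since $E\langle g,g'\rangle^2$ is the squared $L_2(F_0\otimes F_0)$ norm of $E\,g\otimes g$, Assumption 3(a) gives
$$\|g\|_k\le\frac\eta{\sqrt{c_0}},\qquad E\|g\|_k^2\ge c_0^2\eta^2,\qquad \|E\,g\otimes g\|_k\le\frac{\eta^2}{c_0\sqrt J}.\tag{A7}$$
Take $r=1$, $N=\lceil4\log n\rceil$, $L=\lceil\eta\sqrt{m/c_0}\rceil$ and $g_k=h_k=\alpha g$, where $\alpha>0$ is defined by
$$\kappa\alpha^2\eta^2=\min\Big\{\frac{\eta^2}{2048LN^2},\ c_0\sqrt{\frac J{nm}}\Big\}\ge c\Delta .$$
The first term of the minimum ensures $\alpha\le1/(32L)$, and hence the membership and norm conditions of Lemma 1. The second ensures $\kappa^2\sum_km^2\|\Sigma_k\|_k^2\le1$. Since $\eta\le C$, the remainder is at most $C/n$. Lemma 1 and (A2) give $\mathcal R\ge c\Delta$.

For the bound on $\rho$, (A7) gives
$$\mathrm{bias}_{k1}(W)\ge E\,B^W_{k1}(g,g)\ge c_0^2\eta^2-\frac{\eta^2\|W\|_k}{c_0\sqrt J}.$$
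Let $\bar W=(K^{-1}\sum_k\|W_k\|_k^2)^{1/2}$, so that the penalty in (2) is $\bar W/\sqrt{nm}$. If $\bar W\le c_0^3\sqrt J/2$, the average bias is at least $c\eta^2$. Otherwise the penalty is at least $c\sqrt{J/(nm)}$.

**(c)** Keep the choices made in (b). The number $\Delta_0=\kappa\,E\,g_k(x)^2$ does not depend on $x$ or $k$, and $c\Delta\le\Delta_0\le1/32$. By (A2), we may assume $\sqrt n\,\Delta_0\ge1$. Set $\epsilon=(\sqrt n\,\Delta_0)^{-2/3}\le1$. We modify the proof of Lemma 1.

In Step 1, use
$$\ell=(1+\tilde Au_k)\big[1+\tilde Y\{w_k+\tau(\tilde A-u_k)\}\big]=1+\tilde Au_k+\tilde Yw_k+\tilde A\tilde Y\{u_kw_k+\tau(1-u_k^2)\},$$
with $|\tau|\le1/32$. Again $\ell\ge1/2$ and the regressions are $u_k$ and $w_k$. Every treatment effect now equals $\tau$. Let $\hat\tau\in[-1,1]$ have worst-case error at most $2\mathcal R_0$, and put $G=E\hat\tau-\tau$.

In Step 3, the perturbation becomes
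$$\chi_i=s\,\xi_ig+s'\zeta_ih+(ss'gh-\tau s^2g^2)\,\omega_i,$$
where all functions are evaluated at $X_i$ and
$$\omega_i=\frac{\tilde A_i\tilde Y_i}{\ell_i},\qquad \xi_i=\frac{\tilde A_i}{\ell_i}+(w_k-2\tau u_k)\,\omega_i,\qquad \zeta_i=\frac{\tilde Y_i}{\ell_i}+u_k\,\omega_i .$$
These three variables are bounded and have conditional mean zero. Also $|\chi_i|\le4(|g|+|h|)$, so $EH_j^2\le16^{-j}$ still holds. The monomials of $H_j$ now have degrees between $j$ and $2j$. Truncating at $j\le N/2$ gives (A3) with remainder $O(N^22^{-N})$.

The averaged mixed derivative is
$$E_\vartheta\Big[(\hat\tau-\tau)\Big\{S_k+\frac{\Delta_0}\kappa\sum_i\omega_i\Big\}\Big],\qquad S_k=\sum_{i\ne i'}\xi_i\Sigma_k(X_i,X_{i'})\zeta_{i'},$$
and this $S_k$ satisfies (A4).

In Step 4, draw the coefficient pairs from $(1-\epsilon)\delta_{(0,0)}+\epsilon Q_t$, and let $\tau=-t\epsilon\Delta_0$. Redefine $q_k$ as the number of zero pairs in study $k$ divided by $L(1-\epsilon/2)$. Then $q_k\le2$ and $E_t(q_k-1)^2\le\epsilon$. The coefficients are independent and symmetric, so $E_tu_k(x)^4\le E_tu_k(x)^2\le\epsilon$.

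The score for $\tau$ is the sum of $(1-u_k^2)\omega_i$ over all participants. Differentiating in both the prior and $\tau$ gives
$$\frac d{dt}E_tG=\epsilon\Delta_0+E_tE_\vartheta\Big[(\hat\tau-\tau)\sum_k\Big\{\epsilon\kappa q_kS_k+\epsilon\Delta_0\sum_i\big(q_k-1+u_k(X_i)^2\big)\omega_i\Big\}\Big]+O(1/n).$$
Given the prior draws, the summands involving $\omega_i$ are independent and centered. Their total has second moment at most $C\epsilon^3\Delta_0^2n=C$ after averaging over the prior. The total involving $S_k$ has second moment at most $C$, as before.

Integrating over $t$ yields $\epsilon\Delta_0\le C\mathcal R_0+C/n$. Since $\epsilon\Delta_0=n^{-1/2}(\sqrt n\,\Delta_0)^{1/3}$, the claim follows from (A2). $\square$

### Proof (Corollary 2)

Take $J=\lceil\min\{n^{1/(2\nu+1)},(nm)^{1/(4\nu+1)}\}\rceil$. Both $\sqrt{J/(nm)}$ and $\min(J^{-2\nu},J^{-\nu}/\sqrt m)$ then have the order of the minimum in (3). Theorem 2(a), Theorem 2(b) and (A2) give (3).

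The second entry of that minimum is the smaller one exactly when $K\ge m^{1/(2\nu)}$. In that case the zero-pilot bound of Theorem 2(a) attains it.

The first entry is at most $n^{-1/2}$ exactly when $K\le m^{2\nu}$, and the second exactly when $K\le m^{4\nu-1}$. If $a$ exceeds both exponents, then $\sqrt n\,\Delta$ grows as a positive power of $n$, up to logarithms. By Theorem 2(c), $\sqrt n\,\mathcal R_0$ then also grows at least polynomially. Since $\mathcal R_0\le\mathcal R$, the criterion holds for both risks. $\square$
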